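\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand\bld[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[The whole spectrum of a stochastic Kronecker sum]
{Bounds and Extremal Examples for the Whole Spectrum of a Stochastic Kronecker Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lototsky bounded the spectral radius of $\sum_g\overline{B}_g\otimes B_g$ by the extreme eigenvalues of $N=\sum_gB_g^*B_g$. His upper bound is extended here to the whole spectrum, through sharp inequalities of Weyl type in discrete and continuous time. In discrete time, when the number of terms is unrestricted, a further bound and a matching construction determine the largest possible modulus of the $k$-th eigenvalue for every $N$, up to absolute constant factors in the modulus and in the index $k$. A single Kronecker product can fall short by unbounded factors in both.
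\end{abstract}

\maketitle

\section{Introduction}

If $\mathrm{vec}(V)$ is the vector made of the columns of a matrix $V$, then
$$
\mathrm{vec}(BVB^*)=(\overline{B}\otimes B)\,\mathrm{vec}(V).
$$
For this reason, the second moments of a linear system with multiplicative noise are governed by a sum of Kronecker products.

Throughout, $\bM$ is the space of complex $d$-by-$d$ matrices, $d\geq2$, with the spectral norm $|\cdot|$. The induced norms of linear maps and functionals on $\bM$ are written $\|\cdot\|$. The standard basis vectors are $\bld{e}_i$, and $E_{ij}=\bld{e}_i\bld{e}_j^*$. The inequality $X\geq Y$ means that $X-Y$ is positive semidefinite. Eigenvalues are repeated according to algebraic multiplicity.

For $A,B_1,\ldots,B_m\in\bM$, the discrete-time and continuous-time {\tt stochastic Kronecker sums} are
$$
D=\overline{A}\otimes A+\sum_{g=1}^m\overline{B}_g\otimes B_g,\qquad
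C=\overline{A}\otimes I+I\otimes A+\sum_{g=1}^m\overline{B}_g\otimes B_g.
$$
Their spectra were studied in \cite{FLW}. Lototsky \cite{L} compared them with the much smaller Hermitian matrices
$$
N=A^*A+\sum_{g=1}^mB_g^*B_g,\qquad M=A+A^*+\sum_{g=1}^mB_g^*B_g.
$$
Order the eigenvalues of the four matrices as follows:
\begin{align*}
D&:\ |\lambda_1|\geq\dots\geq|\lambda_{d^2}|, & N&:\ \nu_1\geq\dots\geq\nu_d,\\
C&:\ \Re\zeta_1\geq\dots\geq\Re\zeta_{d^2}, & M&:\ \mu_1\geq\dots\geq\mu_d.
\end{align*}
The main theorem of \cite{L} states that
\begin{equation}\label{Lot}
\nu_d\leq|\lambda_1|\leq\nu_1,\qquad \mu_d\leq\Re\zeta_1\leq\mu_1.
\end{equation}
These bounds concern one eigenvalue out of $d^2$. The present paper asks how much the same Hermitian data say about the others. The first result gives exact inequalities.

\begin{theorem}\label{th1}
Let $\tau_1\geq\dots\geq\tau_{d^2}$ be the numbers $\sqrt{\nu_i\nu_j}$, and let $\theta_1\geq\dots\geq\theta_{d^2}$ be the numbers $(\mu_i+\mu_j)/2$, where $1\leq i,j\leq d$. Then, for $1\leq k\leq d^2$,
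\begin{align}
\label{DW}
\prod_{j=1}^k|\lambda_j|&\leq\prod_{j=1}^k\tau_j, & |\lambda_2|&\leq\sqrt{\nu_1\nu_2},\\
\label{CW}
\sum_{j=1}^k\Re\zeta_j&\leq\sum_{j=1}^k\theta_j, & \Re\zeta_2&\leq\frac{\mu_1+\mu_2}{2}.
\end{align}
Equality throughout \eqref{DW} is attained for every $N\geq0$, and equality throughout \eqref{CW} is attained for every Hermitian $M$.
\end{theorem}

The case $k=1$ gives the upper bounds in \eqref{Lot}. The main result shows how far one can go for an individual eigenvalue. Given $N\geq0$, let $L_k(N)$ be the supremum of $|\lambda_k|$ over all $m$ and all $A,B_1,\ldots,B_m$ that produce this $N$. Thus $L_k(N)$ is the best upper bound on $|\lambda_k|$ that depends only on $N$. Let $\omega_1\geq\omega_2\geq\dots$ be the numbers $\sqrt{\nu_i\nu_j}$ with $i<j$, and put
$$
G_\ell=(\omega_1\cdots\omega_\ell)^{1/\ell},\qquad 1\leq\ell\leq\tbinom d2.
$$
The last of these means equals $(\det N)^{1/d}$, and $G_\ell$ is given this value for $\ell>\binom d2$ as well.

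\begin{theorem}\label{th2}
For every $N\geq0$, one has $L_1(N)=\nu_1$, $L_2(N)=L_3(N)=L_4(N)=\sqrt{\nu_1\nu_2}$, and
\begin{equation}\label{main}
\tfrac14\,G_{\lfloor k/2\rfloor}\leq L_k(N)\leq 8\,G_{\lfloor k/5\rfloor},
\qquad 5\leq k\leq d^2.
\end{equation}
\end{theorem}

Equality in Theorem \ref{th1} already occurs without noise, that is, with $m=0$. The lower bound in \eqref{main} does need noise, however its constants are relaxed.

\begin{theorem}\label{th3}
For every $R>0$, there are a dimension $d$ and a positive definite $N\in\bM$ with the following properties.

(a) If $A^*A=N$, then at most $21d$ eigenvalues of $\overline{A}\otimes A$ have modulus at least $1$.

(b) Some stochastic Kronecker sum $D$ with the same $N$ has at least $Rd$ eigenvalues of modulus at least $R$.
\end{theorem}

Theorem \ref{th1} also has consequences for mean-square stability, which means $|\lambda_1|<1$ in discrete time and $\Re\zeta_1<0$ in continuous time.

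\begin{corollary}
For every $p>0$, $\sum_j|\lambda_j|^p\leq(\tr N^{p/2})^2$. If $\nu_1\nu_2<1$, then $|\lambda_1|<1$ exactly when $\det(I-D)>0$. If $\mu_1+\mu_2<0$, then $\Re\zeta_1<0$ exactly when $\det(-C)>0$.
\end{corollary}

The first claim is the standard passage from products to sums of powers \cite{W}. For the others, recall that both spectra are symmetric about the real axis and that $|\lambda_1|$ is an eigenvalue of $D$ (see Section \ref{secDT}). By Theorem \ref{th1} at most one eigenvalue is unstable, and the stable ones contribute a positive factor to the determinant.

For $m=0$, \eqref{DW} follows from Weyl's inequalities \cite{W} for $A$. With noise it does not follow from Weyl's inequalities for $D$: if $A=0$ and $B_g=E_{1g}$, $g=1,\ldots,d$, then $N=I$, but $D$ has the singular value $\sqrt d$. The closest analogue I know is Schneider's bound on products of eigenvalues by products of absolute row sums \cite{S}; see \cite{EHS} for such bounds through norms of compound matrices. The majorization theorems for positive maps in \cite{BL,GJ} concern the image of a given matrix, rather than the spectrum of the map. The recent spectral inequalities in \cite{vE,T} relate the trace of a map to the extreme real parts of its eigenvalues, and do not involve $N$.

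As in \cite{W,EHS}, products of eigenvalues will be estimated on exterior powers. Regard $\xi\in\Lambda^k\bM$ as an alternating form on the dual of $\bM$, with $(X_1\wedge\dots\wedge X_k)(f_1,\ldots,f_k)=\det[f_i(X_j)]$, and set
$$
\|\xi\|=\max\big\{|\xi(f_1,\ldots,f_k)|:\ \|f_i\|\leq1\big\},\qquad
\iota_f\xi=\xi(f,\cdot,\ldots,\cdot).
$$
For a linear map $T$ on $\bM$, $X\in\bM$, and $\xi'\in\Lambda^{k-1}\bM$, the definition and the Laplace expansion give
\begin{equation}\label{ext}
\|\Lambda^kT\|\leq\|T\|^k,\qquad \|\iota_f\|\leq\|f\|,\qquad
\|X\wedge\xi'\|\leq k\,|X|\,\|\xi'\|.
\end{equation}
Expanding a wedge product and using $X\wedge X=0$ gives
\begin{equation}\label{rank1}
\Lambda^k\big(T+f(\cdot)X\big)=\Lambda^kT+X\wedge(\Lambda^{k-1}T)\,\iota_f.
\end{equation}
The product of the $k$ largest moduli of the eigenvalues of $T$ is the spectral radius of $\Lambda^kT$, so it is at most $\|\Lambda^kT\|$.

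Section \ref{secDT} proves \eqref{DW} and Theorem \ref{th2}. Section \ref{secCT} proves \eqref{CW}. Section \ref{secEx} proves Theorem \ref{th3} and lists what remains open.

\section{Discrete-Time Stochastic Kronecker Sum}\label{secDT}

Let $\xi_{n,g}$ be independent real random variables with mean zero and variance one, let $\bld{x}(0)$ be non-random, and let
$$
\bld{x}(n+1)=A\bld{x}(n)+\sum_{g=1}^mB_g\bld{x}(n)\xi_{n+1,g}.
$$
One time step applies to $\bE\,\bld{x}(n)\bld{x}^*(n)$ the map
$$
\mathcal{D}(V)=AVA^*+\sum_gB_gVB_g^*,
$$
whose matrix is $D$ \cite[Section 2]{L}. The adjoint map $\Phi(X)=A^*XA+\sum_gB_g^*XB_g$ satisfies $\Phi(I)=N$. Both maps preserve Hermitian matrices, so their characteristic polynomials are real and therefore equal. Both are {\tt positive}: they preserve the cone $X\geq0$.

The upper bounds need nothing more. In Propositions \ref{p1}--\ref{p3}, $\Phi$ is any positive linear map on $\bM$, its eigenvalues are $\lambda_j$, its spectral radius is $\rho=|\lambda_1|$, and $N=\Phi(I)$. Two standard facts about positive maps will be used. First, $\|\Phi\|=|\Phi(I)|$ (the Russo--Dye theorem, \cite[Section 2.3]{B}). Second, $\rho$ is an eigenvalue with a positive semidefinite eigenvector \cite{EH}.

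The inequalities to be proved are continuous in $\Phi$, so we may add to $\Phi$ a small positive multiple of $X\mapsto\tr(X)I$. Then $N$ is positive definite and $\rho>0$. Moreover, the second fact, applied to the adjoint of $\Phi$, gives a positive definite $\Sigma$ with
\begin{equation}\label{Sigma}
\tr\big(\Sigma\Phi(X)\big)=\rho\tr(\Sigma X),\qquad X\in\bM.
\end{equation}
After a unitary change of basis, $N=S^2$, where $S=\mathrm{diag}(s_1,\ldots,s_d)$ and $s_i=\sqrt{\nu_i}$. For complex $z$, put
$$
K^z(X)=S^zXS^z,\qquad \Psi=K^{-1}\Phi.
$$
The map $\Psi$ is positive and $\Psi(I)=I$, so $\|\Psi\|=1$.

\begin{proposition}\label{p1}
For $1\leq k\leq d^2$, $\ |\lambda_1\cdots\lambda_k|\leq\tau_1\cdots\tau_k$.
\end{proposition}

\begin{proof}
Fix $\xi\in\Lambda^k\bM$ and functionals $f_1,\ldots,f_k$ of norm at most one. Since $K^zE_{ij}=(s_is_j)^zE_{ij}$, the function
$$
z\mapsto(\tau_1\cdots\tau_k)^{-z}\,\big((\Lambda^kK^z)\xi\big)(f_1,\ldots,f_k)
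$$
is a finite linear combination of exponentials $e^{-cz}$ with $c\geq0$. It is therefore bounded for $\Re z\geq0$. On the imaginary axis $S^z$ is unitary and $K^z$ is an isometry, so there the function is bounded by $\|\xi\|$. By the Phragm\'en--Lindel\"of principle the same bound holds in the half-plane. Thus
\begin{equation}\label{PL}
\|\Lambda^kK^z\|\leq(\tau_1\cdots\tau_k)^{\Re z},\qquad \Re z\geq0.
\end{equation}
(This is an instance of the classical estimate for exponentials of Hermitian operators on a normed space \cite{BD}.) By \eqref{ext},
$$
\|\Lambda^k\Phi\|\leq\|\Lambda^kK^1\|\,\|\Psi\|^k\leq\tau_1\cdots\tau_k.
$$
\end{proof}

Proposition \ref{p1} alone gives only $|\lambda_2|\leq\nu_1^{3/4}\nu_2^{1/4}$. The next two propositions show that the largest weight, $\tau_1=\nu_1$, can be removed from the bounds on the later eigenvalues.

\begin{proposition}\label{p2}
$|\lambda_2|\leq\sqrt{\nu_1\nu_2}$.
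\end{proposition}

\begin{proof}
Let $W$ be the real space of Hermitian $X$ with $\tr(\Sigma X)=0$. By \eqref{Sigma}, $W$ is invariant, and $\Phi$ acts as $\rho$ on the quotient of the Hermitian matrices by $W$. Hence the spectral radius of $\Phi$ on $W$ is $|\lambda_2|$.

Every non-zero $X\in W$ has eigenvalues of both signs. The function
$$
q(X)=-\lambda_{\max}(X)\lambda_{\min}(X)
$$
is therefore continuous, homogeneous of degree two, and positive on $W\setminus\{0\}$. So it is comparable to $|X|^2$ on $W$.

Suppose that $X\in W$ and $\Phi(X)\neq0$, and put $Y=\Psi(X)$. This matrix is congruent to $\Phi(X)=SYS\in W$, so it has eigenvalues of both signs. Also $\lambda_{\min}(X)I\leq Y\leq\lambda_{\max}(X)I$. Hence $0<q(Y)\leq q(X)$.

The eigenvalues of the second compound matrix $Y^{(2)}$ are the products of pairs of eigenvalues of $Y$, and the smallest is $-q(Y)$. The same applies to $SYS$. Since
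$$
(SYS)^{(2)}=S^{(2)}Y^{(2)}S^{(2)}\geq-q(Y)N^{(2)}\geq-q(Y)\nu_1\nu_2I,
$$
we get $q(\Phi(X))\leq\nu_1\nu_2\,q(X)$. This also holds if $\Phi(X)=0$. Thus the norm of $\Phi^n$ on $W$ is $O\big((\nu_1\nu_2)^{n/2}\big)$, which proves the claim.
\end{proof}

\begin{proposition}\label{p3}
For $2\leq k\leq d^2$,
\begin{equation}\label{refined}
|\lambda_k|^k\leq30k^4\,\tau_2^2\prod_{j=2}^{k-1}\tau_j.
\end{equation}
\end{proposition}

\begin{proof}
Write $E=E_{11}$, $F=I-E$, and $P=\Psi(E)$, so that $0\leq P\leq I$. Put
$$
p=P_{11},\qquad a=\nu_1p,\qquad \tau=\tau_2=s_1s_2,\qquad h=\max(a,\tau).
$$

{\em Step 1: $h\leq5\max(\rho,\tau)$.} We may assume $a>5\tau$. For every vector $\bld{x}$,
$$
p|x_1|^2=|P^{1/2}E\bld{x}|^2\leq2|P^{1/2}\bld{x}|^2+2|F\bld{x}|^2,
$$
that is, $P\geq\frac p2E-F$. For $X=E-\frac p4F$, it follows that
$$
\Psi(X)=\big(1+\tfrac p4\big)P-\tfrac p4I\geq P-\tfrac p4I\geq\tfrac p4E-\tfrac54F.
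$$
Therefore $\Phi(X)\geq\frac a4E-\frac54\nu_2F\geq\frac a4X$, where the last step uses $a^2\geq20\nu_1\nu_2$. By positivity, the $(1,1)$ entry of $\Phi^n(X)$ is at least $(a/4)^n$. So $\rho\geq a/4$.

{\em Step 2: splitting off the $(1,1)$ entry.} The map $T=K^{1/2}\Psi K^{1/2}$ is similar to $\Phi$. Put $\epsilon(X)=X_{11}$ and
$$
\Pi X=X-\epsilon(X)E=EXF+FXE+FXF.
$$
Since $\epsilon(TE)=a$,
\begin{equation}\label{split}
TX=T_0X+\epsilon(X)Z+\big(a\epsilon(X)+b(X)\big)E,
\end{equation}
where $T_0=\Pi T\Pi$, $Z=\Pi TE$, and $b=\epsilon\circ T\Pi$.

We have $Z=s_1S^{1/2}(EPF+FPE+FPF)S^{1/2}$, and $|PE|\leq\sqrt p$ because $P^2\leq P$. The off-diagonal blocks of $Z$ together have norm at most $s_1\sqrt{p\tau}=\sqrt{a\tau}$. The remaining block has norm at most $\tau$. Hence
\begin{equation}\label{Z}
|Z|\leq2\sqrt{h\tau}.
\end{equation}
The functional $\varphi=\epsilon\circ\Psi$ is positive, with $\varphi(I)=1$ and $\varphi(E)=p$. By the Cauchy--Schwarz inequality, $|\varphi(EY)|$ and $|\varphi(YE)|$ are at most $\sqrt p\,|Y|$. Since $b(X)=s_1\varphi\big(S^{1/2}(\Pi X)S^{1/2}\big)$,
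\begin{equation}\label{b}
\|b\|\leq s_1\big(2\sqrt{p\tau}+s_2\big)\leq3\sqrt{h\tau}.
\end{equation}

By \eqref{ext} and \eqref{rank1}, $\|\Lambda^j\Pi\|\leq j+1$. The range of $\Lambda^j\Pi$ is spanned by wedge products of matrix units other than $E$. On this range, the proof of \eqref{PL} bounds the norm of $\Lambda^jK^{1/2}$ by $(\tau_2\cdots\tau_{j+1})^{1/2}$; here $\tau_{d^2+1}=0$. As $T_0=(K^{1/2}\Pi)\Psi(K^{1/2}\Pi)$, we obtain
\begin{equation}\label{T0}
\|\Lambda^jT_0\|\leq(j+1)^2\,\tau_2\cdots\tau_{j+1},\qquad 0\leq j\leq d^2.
\end{equation}

{\em Step 3.} Apply \eqref{rank1} twice to \eqref{split}. Because $\iota_\epsilon\iota_\epsilon=0$,
\begin{align*}
\Lambda^kT=\Lambda^kT_0&+Z\wedge(\Lambda^{k-1}T_0)\iota_\epsilon
+E\wedge(\Lambda^{k-1}T_0)\iota_{a\epsilon+b}\\
&+E\wedge Z\wedge(\Lambda^{k-2}T_0)\iota_\epsilon\iota_b.
\end{align*}
Let $\pi=\prod_{j=2}^{k-1}\tau_j$. From \eqref{ext}, \eqref{Z}--\eqref{T0}, and $\tau_{k+1}\leq\tau_k\leq\tau\leq h$,
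$$
\rho\,|\lambda_k|^{k-1}\leq\|\Lambda^kT\|
\leq\big((k+1)^2+6k^3+6k(k-1)^3\big)h\tau\pi\leq6k^4h\tau\pi.
$$
By Proposition \ref{p2} and Step 1, $|\lambda_k|\,h\leq5\min(\rho,\tau)\max(\rho,\tau)=5\rho\tau$. Multiplying the last display by $|\lambda_k|/\rho$ gives \eqref{refined}.
\end{proof}

For the lower bound, the idea is to make the $\ell$ heaviest entries of $V$ above the diagonal travel around a single cycle, which averages their weights. The matrix $A$ moves the entries along the diagonals of $V$, and the noise carries the end of each diagonal to the start of the next.

\begin{proposition}\label{p4}
For every $N\geq0$ and $1\leq\ell\leq\binom d2$, there are $m$ and $A,B_1,\ldots,B_m$ that produce $N$ and satisfy $|\lambda_{2\ell+1}|\geq G_\ell/4$.
\end{proposition}

\begin{proof}
We may take $N=\mathrm{diag}(s_1^2,\ldots,s_d^2)$ with $s_1\geq\dots\geq s_d\geq0$.

{\em The pairs.} Let $\mathcal{S}$ consist of the $\ell$ pairs $(i,j)$, $i<j$, with the largest $s_is_j$, ties being resolved in favor of smaller $i+j$. Then $\mathcal{S}$ is closed downward: with $(i,j)$, it contains every pair $i'<j'$ such that $i'\leq i$ and $j'\leq j$. So $\mathcal{S}$ is a union of non-empty diagonals
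$$
\{(i,i+\delta):\ 1\leq i\leq h_\delta\},\qquad \delta=1,\ldots,n,\qquad \sum_\delta h_\delta=\ell.
$$
Call $(h_\delta,h_\delta+\delta)$ the end of diagonal $\delta$, and put $r=\max_\delta h_\delta$. All pairs $i<j\leq r+1$ belong to $\mathcal{S}$, and therefore
\begin{equation}\label{ends}
h_\delta\leq r<h_\delta+\delta.
\end{equation}

{\em The matrices.} Divide the diagonals into groups. Each diagonal with $\delta\leq r-2$ or $\delta=n$ is a group by itself. The others are grouped by their length $h_\delta$. For a group $g$ whose diagonals have length $h$, define a map $f_g$ on $\{h\}\cup\{h+\delta:\delta\in g\}$ by
$$
f_g(h)=1,\qquad
f_g(h+\delta)=\begin{cases}\delta+2,&\delta<n,\\ 2,&\delta=n.\end{cases}
$$
Each $f_g$ is strictly increasing, with values in $\{1,\ldots,d\}$. Let $c_i$ be the number of groups $g$ for which $f_g(i)$ is defined. Set
$$
A\bld{e}_i=\frac{s_i}{\sqrt2}\,\bld{e}_{i+1},\qquad
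B_g\bld{e}_i=\frac{s_i}{\sqrt{2c_i}}\,\bld{e}_{f_g(i)},
$$
with $A\bld{e}_d=0$, and with $B_g\bld{e}_i=0$ if $f_g(i)$ is undefined. The matrix $A^*A+\sum_gB_g^*B_g$ is diagonal and at most $N$. Bring it up to $N$ by including multiples of $E_{11},\ldots,E_{dd}$ as further noise matrices. These do not affect $\mathcal{D}(E_{ij})$ for $i\neq j$.

{\em The cycle.} Since all the index maps are increasing, $\mathcal{D}$ preserves the strictly upper triangular, the diagonal, and the strictly lower triangular matrices. Consider the first of these spaces.

By \eqref{ends}, a pair $i<j$ in the domain of $f_g$ is of one of two kinds. It may be the end of a diagonal in $g$; then $f_g$ sends it to the first pair of the next diagonal, in cyclic order. Otherwise $i,j>r$. In that case $g$ contains at least two diagonals, all with $r-1\leq\delta<n$, so $f_g(i),f_g(j)>r$. Thus neither the pair nor its image lies in $\mathcal{S}$. Also, the shift $(i,j)\mapsto(i+1,j+1)$ cannot enter $\mathcal{S}$ from outside.

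It follows that the $E_{ij}$ with $i<j$ and $(i,j)\notin\mathcal{S}$ span an invariant subspace. On the quotient, $\mathcal{D}$ is a weighted cyclic permutation of the $\ell$ pairs in $\mathcal{S}$. Its $\ell$ eigenvalues have modulus $w^{1/\ell}$, where the product $w$ of the weights is
\begin{equation}\label{w}
w=2^{-\ell}G_\ell^\ell\prod_{\delta=1}^n\big(c_{h_\delta}\,c_{h_\delta+\delta}\big)^{-1/2}.
\end{equation}

{\em The loss.} For $i\leq r$, $c_i$ counts the groups of length $i$. By \eqref{ends}, a diagonal of length $i$ has $\delta\geq r+1-i$, so at most $\max(i-2,0)$ such diagonals have $\delta\leq r-2$. There are at most two other groups of length $i$. Hence $c_i\leq2^i$ and $\prod_\delta c_{h_\delta}\leq2^\ell$.

For $j>r$, the diagonals that end in column $j$ have distinct lengths, so they lie in distinct groups and there are exactly $c_j$ of them. If $c_j\geq1$, their total length is at least $c_j(c_j+1)/2\geq c_j\log_2c_j$. Hence $\prod_\delta c_{h_\delta+\delta}\leq2^\ell$.

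Now \eqref{w} gives $w^{1/\ell}\geq G_\ell/4$. The strictly lower triangular matrices supply $\ell$ more eigenvalues of the same modulus. Finally, $\|\mathcal{D}^t\|=|\mathcal{D}^t(I)|$ for every integer $t\geq1$, so the restriction of $\mathcal{D}$ to the diagonal matrices has spectral radius $|\lambda_1|$. This supplies one more eigenvalue of modulus at least $G_\ell/4$.
\end{proof}

\begin{proof}[Proof of \eqref{DW} and of Theorem \ref{th2}]
Propositions \ref{p1} and \ref{p2} give \eqref{DW}. Equality holds for $m=0$ and $A=N^{1/2}$, and in particular $L_1(N)=\nu_1$. Interchanging the first two rows of $\mathrm{diag}(s_1,\ldots,s_d)$ gives a matrix $A$ with the same $N$ and with eigenvalues $\pm\sqrt{s_1s_2}$. Then $\overline{A}\otimes A$ has four eigenvalues of modulus $s_1s_2$, which settles $k=2,3,4$.

For the upper bound in \eqref{main}, put $\ell=\lfloor k/5\rfloor$. Consider the list $\tau_2,\ldots,\tau_{d^2}$ with two extra copies of $\tau_2$. Assign $s_is_j$ and $s_js_i$ to the pair $\{i,j\}$ when $i\neq j$, assign $s_j^2$ to $\{1,j\}$ when $j\geq2$, and assign the extra copies to $\{1,2\}$. Each pair $\{i,j\}$ receives at most five numbers, none larger than $s_is_j$. So the product of any $5\ell$ numbers from the list is at most $(\omega_1\cdots\omega_\ell)^5$. By \eqref{refined},
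$$
|\lambda_k|\leq|\lambda_{5\ell}|\leq\big(30(5\ell)^4\big)^{1/(5\ell)}G_\ell\leq8G_\ell.
$$

The lower bound is Proposition \ref{p4} with $\ell=\lfloor k/2\rfloor$, provided $\ell\leq\binom d2$. For larger $\ell$, take $m=0$ and $A\bld{e}_i=s_i\bld{e}_{i+1}$, with indices modulo $d$. Then all eigenvalues of $D$ have modulus $(\det N)^{1/d}=G_\ell$.
\end{proof}

\section{Continuous-Time Stochastic Kronecker Sum}\label{secCT}

Let $w_1,\ldots,w_m$ be independent standard Brownian motions. For the It\^o equation
$$
d\bld{x}(t)=A\bld{x}(t)\,dt+\sum_{g=1}^mB_g\bld{x}(t)\,dw_g(t),
$$
the vector $\mathrm{vec}\big(\bE\,\bld{x}(t)\bld{x}^*(t)\big)$ evolves by $e^{tC}$ \cite[Section 3]{L}. Since \eqref{DW} loses no constant factor, it can be applied to one Euler step of this equation and passed to the limit.

\begin{proof}[Proof of \eqref{CW}]
For $t>0$, form the matrices $D$ and $N$ from $I+tA$ and $\sqrt t\,B_1,\ldots,\sqrt t\,B_m$. They are
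$$
D_t=I+t\big(C+t\,\overline{A}\otimes A\big),\qquad N_t=I+t\big(M+tA^*A\big).
$$
The eigenvalues of the matrices in parentheses converge to those of $C$ and $M$ as $t\to0$. Hence the ordered quantities associated with $D_t$ and $N_t$ satisfy
$$
\ln|\lambda_j(t)|=t\,\Re\zeta_j+o(t),\qquad \ln\tau_j(t)=t\,\theta_j+o(t).
$$
Take logarithms in \eqref{DW}, divide by $t$, and let $t\to0$. Equality holds for $m=0$ and $A=M/2$. This completes the proof of Theorem \ref{th1}.
\end{proof}

\section{Examples and Further Discussions}\label{secEx}

A small example shows that, for the same Hermitian data, noise can push an individual eigenvalue beyond the reach of every noise-free system. In continuous time, take $m=1$ and
$$
A=\begin{pmatrix}0&2&0\\0&0&0\\0&0&2\end{pmatrix},\qquad
B_1=\begin{pmatrix}0&0&0\\1&0&0\\0&0&0\end{pmatrix},
$$
so that $\tr M=5$. The map $V\mapsto AV+VA^*+B_1VB_1^*$ multiplies $E_{33}$ by $4$ and multiplies $2E_{11}+E_{12}+E_{21}+E_{22}$ by $2$. On the span of $E_{13},E_{23},E_{31},E_{32}$ it has the eigenvalue $2$ four times. So $\Re\zeta_6\geq2$.

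Now let $m=0$, with the same $M$. The real parts $x_1\geq x_2\geq x_3$ of the eigenvalues of $A$ add up to $5/2$. For six of the nine sums $x_i+x_j$ to be at least $2$, one would need both $x_2\geq1$ and $x_1+x_3\geq2$, which is impossible. So $\Re\zeta_6<2$.

In discrete time, an example with many scales makes the difference arbitrarily large.

\begin{proof}[Proof of Theorem \ref{th3}]
Fix an integer $q\geq\max(3,R+1)$ and put $\delta=1/(q+1)$. Let $Q$ be an integer that is sufficiently large in terms of $q$, and let $d=Q^q$. For $1\leq i\leq d$, put $a(i)=\lceil\log_Qi\rceil$ and
$$
y_i=\begin{cases}Q,&i=1,\\ -a(i),&1\leq a(i)\leq q-1,\\ -q-Q,&a(i)=q.\end{cases}
$$
Take $N=\mathrm{diag}(s_1^2,\ldots,s_d^2)$, where $\ln s_i=t\big(y_i+(q-\delta)/2\big)$ and $t>0$ satisfies $e^{t\delta}\geq4R$.

{\em Part (b).} There are $d\big(1+q(1-1/Q)\big)$ ordered pairs with $a(i)+a(j)\leq q$. So the number $\ell$ of such pairs with $i<j$ satisfies $(q-1)d\leq2\ell\leq(q+1)d$. Each has $y_i+y_j\geq-q$. The pairs $(1,j)$ with $2\leq j\leq Q^{q-1}$ exceed this level by a total of at least $(Q+1)(Q^{q-1}-1)\geq d$. Thus the mean of $y_i+y_j$ over the $\ell$ pairs is at least $-q+2\delta$, and $G_\ell\geq e^{t\delta}\geq4R$. Proposition \ref{p4} gives (b).

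{\em Part (a).} Put $\bar y_i=(y_1+\dots+y_i)/i$. If $A^*A=N$, then by Weyl's inequalities the $i$-th largest modulus of an eigenvalue of $A$ is at most $(s_1\cdots s_i)^{1/i}$. It is therefore enough to show that at most $21d$ ordered pairs satisfy
\begin{equation}\label{large}
\bar y_i+\bar y_j\geq-q+\delta.
\end{equation}

Suppose first that $i\leq3Q$. If $i>4$ and $j>2Q^{q-1}$, then $\bar y_i\leq Q/4$ and $\bar y_j\leq1-Q/2$, so \eqref{large} fails. This leaves at most $4d+6d$ pairs. By symmetry, at most $20d$ solutions of \eqref{large} have $\min(i,j)\leq3Q$.

Now let $i,j>3Q$, so that $a(i),a(j)\geq2$, and put $z_i=\bar y_i+a(i)$. Exactly $Q^b$ indices have $a(\cdot)\leq b$, which gives $iz_i\leq Q+\sum_{b=0}^{a(i)-1}Q^b$. Considering $a(i)=2$ and $a(i)\geq3$ separately, we find
$$
z_i\leq1+3/Q,\qquad z_i\leq3Q^{a(i)-1}/i.
$$
In particular, $z_i\geq\delta/2$ forces $i\leq6Q^{a(i)-1}/\delta$. With $u=a(i)+a(j)-q$, condition \eqref{large} reads $z_i+z_j\geq u+\delta$. For $Q>6/\delta$, this is impossible if $u\geq2$. If $u=1$, both $z_i$ and $z_j$ are at least $\delta/2$. If $u=0$, at least one of them is. In these two cases, and trivially if $u\leq-1$, there are at most $36Q^{q-1}/\delta^2$ solutions with given $a(i)$ and $a(j)$. The total is at most $36q^2Q^{q-1}/\delta^2\leq d$, which proves (a).
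\end{proof}

Several questions are not settled here. The two sides of \eqref{main} are within a constant factor of each other when $G_{\lfloor k/5\rfloor}/G_{\lfloor k/2\rfloor}$ is bounded, but for general $N$ the gap between the two indices remains. The number of noise terms in Proposition \ref{p4} is not bounded, and I do not know whether a fixed number would suffice. Finally, the constant factors in \eqref{main} do not survive the limit in Section \ref{secCT}, so no continuous-time counterpart of \eqref{main} is claimed.

\end{document}
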